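# The price of dimension reduction in private, one-bit and query-limited density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samarov and Tsybakov showed that a density $\phi_d(x)g(B^Tx)$ on $\mathbf R^d$ can be estimated at the $m$-dimensional rate without knowing the $d\times m$ matrix $B$. We determine the cost of not knowing $B$ when access to the sample is restricted. The dimension $d$ is fixed, $g$ lies in a Hölder ball of known smoothness $\beta$, and the risk is the maximal MISE.

Under $\alpha$-local differential privacy ($\alpha\le1$, $n\alpha^2\ge1$), with sequential interaction and public randomness, the minimax rate is $(n\alpha^2)^{-2\beta/(2\beta+\max(d,2m))}$. One protocol attains it for all $m$. The number $\max(d,2m)$ becomes $2m$ if $B$ is known, and $d+m$ if $B$ is unknown and interaction is forbidden. The same rates, with $\alpha=1$, hold when each observation is reduced to one bit.

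With $T$ statistical queries of accuracy $n^{-1/2}$, the minimax risk is, up to logarithmic factors,
$$n^{-2\beta/(2\beta+m)}+T^{-2\beta/m}+(nT)^{-2\beta/(2\beta+d)}.$$
The last term disappears if $B$ is known. Thus, in all three models with interaction allowed, adaptation to $B$ preserves the exponent of the rate for every budget if and only if $d\le 2m$.

*AMS subject classifications:* 62G07, 62C20, 68P27, 68Q32

*Key words and phrases:* multiple index model, structural adaptation, local differential privacy, statistical queries, minimax rates

## 1 Introduction

A basic lesson of nonparametric statistics is that a low-dimensional structure can be exploited without being known. Samarov and Tsybakov (2007) established this for the *multiple index model*
$$p(x)=\phi_d(x)\,g(B^Tx),\qquad x\in\mathbf R^d. \tag{1}$$
Here $\phi_d$ is the standard normal density, $g$ is an unknown function, and $B$ is an unknown $d\times m$ matrix with orthonormal columns. For twice differentiable $g$, their aggregate of kernel estimators has mean integrated squared error (MISE) $O(n^{-4/(m+4)})$, as if $m$ and $B$ were given. Other losses and structures are treated by Goldenshluger and Lepski (2009), Lepski and Rebelles (2020) and Maillard (2025). Model (1) also underlies non-Gaussian component analysis (Blanchard et al. (2006)).

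That aggregate searches a net of matrices, and for this it computes on the order of $n^{ad(d-1)/2}$ empirical means, with $a>2/5$. One may ask how much of this effort is necessary, and whether dimension reduction survives when the sample cannot be consulted so freely. There are three standard ways to restrict access. Under *local privacy*, each observation is randomized before it is released. Under a *one-bit constraint*, each observation is reduced to a binary message. In the *statistical query* model of Kearns (1998), the estimator sees only $T$ expectations, each known to the accuracy $n^{-1/2}$ of an empirical mean.

For densities without structure, the first two restrictions double the dimension in the rate; see Duchi, Jordan and Wainwright (2018), Butucea et al. (2020) and Barnes, Han and Özgür (2020). General-purpose aggregation is of little help, since locally private selection among $M$ arbitrary candidates needs a sample size linear in $M$ (Gopi et al. (2020)). Interaction is known to improve rates for sparse and block-sparse means (Acharya et al. (2022)) and for quadratic functionals (Butucea, Rohde and Steinberger (2023)).

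The closest work on hidden subspaces gives query and memory lower bounds as $d\to\infty$: Diakonikolas, Kane and Stewart (2017), Diakonikolas et al. (2024), Dudeja and Hsu (2024) and, for regression, Latourelle-Vigeant and Misiakiewicz (2026). To our knowledge, the nonparametric rate in model (1) has not been determined under any of the three restrictions.

In this paper we determine it for fixed $d$ and for $g$ in a Hölder ball of known smoothness $\beta>0$. For $\alpha$-private protocols with public randomness, $\alpha\le1$ and $n\alpha^2\ge1$, the minimax MISE is of exact order $(n\alpha^2)^{-2\beta/(2\beta+D)}$, where $D$ is as follows.

| Setting | $D$ |
|---|---|
| $B$ known | $2m$ |
| $B$ and $m$ unknown, sequential interaction | $\max(d,2m)$ |
| $B$ unknown, $m$ known, no interaction | $d+m$ |
| no structure ($m=d$) | $2d$ |

The same table, with $\alpha=1$, holds for one-bit protocols. For $T$ statistical queries the minimax MISE is, up to logarithmic factors,
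$$\Psi_m(n,T)=n^{-2\beta/(2\beta+m)}+T^{-2\beta/m}+(nT)^{-2\beta/(2\beta+d)} . \tag{2}$$

With interaction, the answer has the same form in the three models. The risk is the risk for known $B$, plus the classical $d$-dimensional rate evaluated at the total budget $n\alpha^2$, $n$ or $nT$. The second term never dominates if $d\le2m$. If $d>2m$, the private rate does not depend on $m$ at all. Formula (2) also shows that, up to logarithms,
$$T=n^{\max(m,\,d-m)/(m+4)}$$
queries are necessary and sufficient for the rate of Samarov and Tsybakov.

Section 2 proves two selection theorems that do not use model (1). Section 3 applies them to this model, and Section 4 gives matching lower bounds. Several of our tools are borrowed:

- Norms are estimated by random signs and medians, as in Alon, Matias and Szegedy (1999).
- Coarse-to-fine search of a spectrum appears in Kushilevitz and Mansour (1993).
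- Sampling by levels of magnitude comes from Indyk and Woodruff (2005), and the elimination rule of Theorem 2 is in the spirit of group testing.
- The lower bounds use the $\chi^2$-contraction method of Acharya, Canonne and Tyagi (2020) and the orthogonality argument of Blum et al. (1994).

## 2 Two selection theorems

The observations $X_1,\dots,X_n$ are independent and have a square integrable density $p$ on $\mathbf R^d$, $d\ge2$. We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for the Euclidean norm or the cardinality, and $\mathcal Fp(\xi)=\int e^{i\xi\cdot x}p(x)\,dx$. Positive constants $C,c$ may change from line to line. They depend only on $d$ and, from Section 3 on, on the parameters $\beta,L$ of Assumption 1.

In a *sequential protocol* there is a public random seed $U$, independent of the data. For $i=1,\dots,n$, a message $Z_i$ in a standard Borel space is drawn from a kernel $Q_i(\cdot\mid X_i)$. This kernel may depend on $U,Z_1,\dots,Z_{i-1}$. The estimator is a function of $U$ and the messages. The protocol is

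- *non-interactive* if the choice of each kernel depends only on $U$;
- *$\alpha$-private* if $Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')$ for all $A,x,x'$;
- *one-bit* if $Z_i\in\{-1,1\}$.

We always take $0<\alpha\le1$. Every protocol that we construct is both $\alpha$-private and one-bit.

A *query algorithm* has a random seed and successively chooses measurable functions $q:\mathbf R^d\to[-1,1]$. For each one it receives a number within $n^{-1/2}$ of $\int qp$. Its risk is computed under the least favorable rule for giving such answers.

Our protocols use randomized response. Let $q$ be real with $|q|\le b$, and put $a=\tanh(\alpha/2)\ge\alpha/3$. A sign $Z$ with $\mathbf P(Z=1\mid X)=(1+aq(X)/b)/2$ is $\alpha$-private, and $bZ/a$ has mean $\int qp$. Now let $q$ be complex, with $|q|\le b$ and $b\ge1\ge\sigma>0$. Averaging such variables for the real and imaginary parts, we obtain from at most $Cb^2/(\alpha^2\sigma^2)$ observations an estimate $Y$ with
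$$\mathbf EY=\int qp,\qquad \mathbf E|Y-\mathbf EY|^2\le\sigma^2,\qquad \mathbf E\exp\Big(\frac{|Y-\mathbf EY|^2}{C\sigma^2}\Big)\le2 . \tag{3}$$
The last bound follows from Hoeffding's inequality. Each use of (3) takes fresh observations.

Fix a real $C^\infty$ function $\chi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbf Z^d}\chi^2(\xi-k)=1$. For $r\ge1$ and $k,l\in\mathbf Z^d$, put
$$\psi(x)=(4\pi)^{-d/2}\int\chi(u)e^{iu\cdot x}du,\qquad \psi_{r,k,l}(x)=r^{d/2}e^{irk\cdot x}\psi(rx-\pi l).$$
Since $\psi$ is a Schwartz function, $\sum_l|\psi_{r,k,l}(x)|\le Cr^{d/2}$. Moreover,
$$\int\psi_{r,k,l}\,p=\Big(\frac r{4\pi}\Big)^{d/2}\int\chi(u)\,\mathcal Fp(r(k+u))\,e^{-i\pi l\cdot u}du . \tag{4}$$
Let $\mu(d\xi)=(2\pi)^{-d}|\mathcal Fp(\xi)|^2d\xi$. Parseval's identity on $[-1,1]^d$ gives
$$e_r(k):=\sum_l\Big|\int\psi_{r,k,l}\,p\Big|^2=\int\chi^2(\xi/r-k)\,\mu(d\xi). \tag{5}$$
Thus $e_r(k)$ is the energy of $p$ in the window $r(k+[-1,1]^d)$, and $\sum_ke_r(k)=\|p\|^2$.

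**Theorem 1** *Let $r\ge1$ and $\eta,\gamma\in(0,1]$. Let $A\subset\mathbf Z^d$ be finite, let $S_1,\dots,S_M\subset\mathbf Z^d$, and put $\Delta_N=\sum_{k\in A\setminus S_N}e_r(k)$. There is a non-interactive $\alpha$-private one-bit protocol that uses at most*
$$C\,\frac{r^d|A|^{3/2}\log(2M/\gamma)}{\alpha^2\eta}$$
*observations and returns an index $\tilde N$ such that, with probability at least $1-\gamma$,*
$$\Delta_{\tilde N}\le3\min_N\Delta_N+2\eta .$$

**Proof.** We may assume that $A$ is nonempty. For each $k\in A$, draw fresh public random signs $\varepsilon_l$ and set $q_k=\sum_l\varepsilon_l\psi_{r,k,l}$ and $\vartheta_k=\int q_kp$. Then
$$|q_k|\le Cr^{d/2},\qquad \mathbf E|\vartheta_k|^2=e_r(k),\qquad \mathbf E|\vartheta_k|^4\le3e_r(k)^2 .$$
Apply (3) twice to $q_k$, with $\sigma^2=\eta|A|^{-1/2}$, and call the results $Y_k,Y_k'$. The variables $W_k=\mathrm{Re}(Y_k\overline{Y_k'})$ are independent, $\mathbf EW_k=e_r(k)$, and
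$$\mathbf EW_k^2\le\mathbf E(|\vartheta_k|^2+\sigma^2)^2\le4e_r(k)^2+2\sigma^4 .$$
Hence $\sum_{k\in A\setminus S_N}W_k$ has mean $\Delta_N$ and variance at most $4\Delta_N^2+2\eta^2\le4(\Delta_N+\eta)^2$. One such experiment serves all $N$ and uses at most $Cr^d|A|^{3/2}/(\alpha^2\eta)$ observations.

By Chebyshev's inequality, the average of 64 independent experiments is within $(\Delta_N+\eta)/2$ of $\Delta_N$ with probability at least $3/4$. Let $\hat\Delta_N$ be the median of $\lceil C\log(2M/\gamma)\rceil$ such averages. With probability at least $1-\gamma$, we have $|\hat\Delta_N-\Delta_N|\le(\Delta_N+\eta)/2$ for all $N$. On this event, a minimizer $\tilde N$ of $\hat\Delta_N$ satisfies $(\Delta_{\tilde N}-\eta)/2\le(3\Delta_N+\eta)/2$ for every $N$. ∎

**Remark 1.** Estimating each $e_r(k)$ to accuracy $\eta/|A|$ would give $|A|^2$ in place of $|A|^{3/2}$. An exponent below 2 is what lets us avoid logarithmic factors in Theorem 3, including at $d=2m$.

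Errors in the answers to queries need not cancel, so the query model calls for a different method.

**Theorem 2** *Let $n\ge2$ and $h,\omega,\eta>0$. Put $\Lambda=h\mathbf Z^d\cap[-\omega,\omega]^d$ and $a_\xi=\mathcal Fp(\xi)$. Let $S_1,\dots,S_M\subset\Lambda$ have at most $K\ge1$ elements each, and put $\lambda=\log(3nM|\Lambda|)$. There is an algorithm that asks, in a single batch, at most*
$$C\lambda^2\Big(K+\frac{\lambda^2|\Lambda|}{n\eta}\Big)$$
*queries and returns a set $\tilde S\subset\Lambda$ with $|\tilde S|\le2K$, with the following property. If, for some $N$,*
$$|a_\xi|\le n^{-2}\quad\text{for all }\xi\in\Lambda\setminus S_N, \tag{6}$$
*then with probability at least $1-1/n$, whatever the admissible answers,*
$$\sum_{\xi\in\Lambda\setminus\tilde S}|a_\xi|^2\,I(|a_\xi|^2>32/n)\le\eta . \tag{7}$$

**Proof.** If $|\Lambda|\le2K$, return $\Lambda$. Otherwise consider the levels $u=2^i\cdot32/n<1$, $i\ge0$. There are at most $2\lambda$ of them. Put
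$$H_u=\{\xi\in\Lambda:u<|a_\xi|^2\le2u\},\qquad s_u=\max\big(1,\eta/(4\lambda u)\big).$$
Call $S_N$ *bad* if (7) fails for $\tilde S=S_N$. A bad set satisfies $|H_u\setminus S_N|\ge s_u$ at some level $u$.

Take $G\le n$ points $\xi_j\in\Lambda$ and independent random signs $\varepsilon_j$. The polynomial $P(x)=\sum_{j\le G}\varepsilon_je^{i\xi_j\cdot x}$ has period $2\pi/h$ in each coordinate and Lipschitz constant at most $Cnh|\Lambda|$. Hoeffding's inequality on a grid of $(Cn|\Lambda|)^d$ points therefore gives $\|P\|_\infty\le C_0\sqrt{G\lambda}$ with probability at least $3/4$, for some $C_0\ge1$. Set
$$G_u=\max\Big(1,\Big\lfloor\min\Big(\frac{nu}{32C_0^2\lambda},\frac{|\Lambda|}{2K}\Big)\Big\rfloor\Big),\qquad b_u=\sqrt{nu/32}\ge1 .$$

A *trial* at level $u$ draws $G_u$ independent uniform points of $\Lambda$ and forms $P$. We discard the trial if $\|P\|_\infty>b_u$. Given the points, this has probability at most $1/4$, and it never happens if $G_u=1$. Otherwise we query the real and imaginary parts of $P/b_u$, which gives $\int Pp=\sum_j\varepsilon_ja_{\xi_j}$ with error at most $\sqrt u/4$. The trial is *positive* if this estimate exceeds $\sqrt u/2$ in modulus. A positive trial eliminates every $S_N$ that contains none of its points.

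We run $\lceil16\lambda(1+|\Lambda|/(G_us_u))\rceil$ trials at each level. We return any surviving set, or the empty set if there is none. Since
$$\frac{|\Lambda|}{G_us_u}\le4K+\frac{C\lambda^2|\Lambda|}{n\eta},$$
the number of queries is as claimed.

A set satisfying (6) always survives. Indeed, if the points of a trial avoid it, then $|\int Pp|\le1/n\le\sqrt u/4$, and the trial is not positive.

Now let $S_N$ be bad, and consider a trial at a level with $|H_u\setminus S_N|\ge s_u$. Its points avoid $S_N$ with probability at least $1-G_uK/|\Lambda|\ge1/2$. Given this, one of them lies in $H_u$ with probability at least $\frac12\min(1,G_us_u/|\Lambda|)$. In that case, whatever the other signs, at least one of the two signs of this point gives $|\int Pp|>\sqrt u$. So, with conditional probability at least $1/2-1/4$, the trial is kept and must be positive.

Each such trial thus eliminates $S_N$ with probability at least $\frac1{16}\min(1,G_us_u/|\Lambda|)$, regardless of the answers. Some bad set survives with probability at most $Me^{-\lambda}\le1/n$. ∎

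## 3 Application to the multiple index model

Fix $\beta>0$ and $L>1$, and put $\beta_0=\lceil\beta\rceil-1$.

**Assumption 1.** *The function $g:\mathbf R^m\to[0,\infty)$ and its partial derivatives of order at most $\beta_0$ are bounded by $L$. Those of order $\beta_0$ are Hölder continuous with exponent $\beta-\beta_0$ and constant $L$.*

Let $\mathcal P(B)$ be the set of densities (1) with a given $B$ and with $g$ satisfying Assumption 1. Let $\mathcal P_m$ be the union of these sets over all $d\times m$ matrices $B$ with orthonormal columns, $1\le m\le d$. The column span of $B$ is the *index space* $\mathcal M$. For $\beta=2$, the class $\mathcal P_m$ contains that of Samarov and Tsybakov (2007) with $L_g=L$. The densities in our lower bounds belong to their class as well.

The spectrum of a density in $\mathcal P_m$ is concentrated near $\mathcal M$.

**Lemma 1** *For every multi-index $\nu$, all $p\in\mathcal P_m$ and all $\omega,w\ge0$,*
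$$\int_{|\xi|\ge\omega,\ \mathrm{dist}(\xi,\mathcal M)\ge w}|\partial^\nu\mathcal Fp(\xi)|^2d\xi\le C_\nu(1+\omega)^{-2\beta}e^{-w^2/2}.$$

**Proof.** Write $\xi=Bu+v$ with $v\perp\mathcal M$, and let $f=\phi_mg$. Then
$$\mathcal Fp(\xi)=\mathcal Ff(u)\,e^{-|v|^2/2}. \tag{8}$$
So $|\partial^\nu\mathcal Fp(\xi)|$ is at most $C_\nu(1+|v|)^{|\nu|}e^{-|v|^2/2}$ times a finite sum of terms $|\mathcal Ff_1(u)|$. Here each $f_1$ is the product of $f$ and a monomial of degree at most $|\nu|$.

Such an $f_1$ is the product of $g$ and a fixed Schwartz function. Its derivatives $f_2$ of order $\beta_0$ therefore satisfy $\|f_2(\cdot+y)-f_2\|\le C_\nu|y|^{\beta-\beta_0}$ for $|y|\le1$. If $|u|\ge\rho\ge1$, the average of $|e^{iy\cdot u}-1|^2$ over $|y|\le1/\rho$ is at least $c$. Plancherel's identity and the bound $\|f_1\|\le C_\nu$ now give
$$\int_{|u|\ge\rho}|\mathcal Ff_1|^2\le C_\nu(1+\rho)^{-2\beta},\qquad\rho\ge0 .$$
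Take $\rho=(\omega-|v|)_+$, use $1+\omega\le(1+\rho)(1+|v|)$, and integrate over $|v|\ge w$. ∎

Partition $\mathbf Z^d$ into the shells $\Gamma_0=\{0\}$ and $\Gamma_j=\{k:2^{j-1}\le|k|_\infty<2^j\}$, $j\ge1$. Put
$$\theta_{k,l}=\int\psi_{1,k,l}\,p,\qquad \bar e_s(k)=\sum_{|\nu|\le s}\int_{k+[-1,1]^d}|\partial^\nu\mathcal Fp|^2 .$$
Then $e_1(k)\le\bar e_0(k)$, and Lemma 1 implies
$$\sum_{k\in\Gamma_j,\ \mathrm{dist}(k,\mathcal M)\ge w}\bar e_s(k)\le C_s2^{-2\beta j}e^{-w^2/4}. \tag{9}$$
Parseval's identity for derivatives in (4), and the Sobolev embedding on a cube, give respectively
$$\sum_{|l|>R}|\theta_{k,l}|^2\le C_sR^{-2s}\bar e_s(k),\qquad \sup_{k+[-1,1]^d}|\mathcal Fp|^2\le C\bar e_d(k). \tag{10}$$

Fix a cutoff $\omega=2^J$ with an integer $J\ge0$. For $0\le j\le J$ and a subspace $V$, set
$$t_j=J-j+1,\quad w_j=C_1t_j,\quad R_j=2^{t_j/(8d)},\quad \mathcal T_j(V)=\{k\in\mathbf Z^d:\mathrm{dist}(k,V)\le w_j\}.$$
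We take $C_1\ge6\sqrt d$ so large that
$$2^{-2\beta j}e^{-w_j^2/16}\le\omega^{-2\beta}2^{-t_j}. \tag{11}$$

We need two volume estimates. First, for $\rho,w\ge1$, at most $C\rho^mw^{d-m}$ lattice points with $|k|_\infty\le\rho$ lie within distance $w$ of an $m$-dimensional subspace. Second, the $m$-dimensional subspaces have a $2^{-i}$-net $\mathcal V_i$, for the operator distance between orthogonal projectors, with $\log|\mathcal V_i|\le C(i+1)$.

We begin with known $B$.

**Proposition 1** *For each $B$ there is a non-interactive $\alpha$-private one-bit protocol whose estimator satisfies*
$$\sup_{p\in\mathcal P(B)}\mathbf E\|\tilde p-p\|^2\le C(n\alpha^2)^{-2\beta/(2\beta+2m)} .$$

**Proof.** For later use, consider arbitrary sets $S_j\subset\Gamma_j$, $j\le J$, with $|S_j|\le Ct_j^d2^{jm}$. There are at most $N_j=Ct_j^d2^{jm}2^{t_j/8}$ pairs $(k,l)$ with $k\in S_j$ and $|l|\le R_j$. Estimate each of these $\theta_{k,l}$ by (3), with
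$$\sigma_j^2=\omega^{-2\beta}/(t_j^2N_j).$$
Estimate all other coefficients by zero, and put $\tilde p=\mathrm{Re}\sum\hat\theta_{k,l}\overline{\psi_{1,k,l}}$. The number of observations used is at most
$$C\alpha^{-2}\omega^{2\beta}\sum_{j\le J}t_j^2N_j^2\le C\alpha^{-2}\omega^{2\beta+2m}. \tag{12}$$

The calculation in (5) shows that the map from an $L_2$ function to its coefficients is an isometry. Its adjoint is thus a contraction and a left inverse, so $\|\tilde p-p\|^2\le\sum|\hat\theta_{k,l}-\theta_{k,l}|^2$. The variances in this sum total at most $C\omega^{-2\beta}$. By (9), so do the terms with $j>J$. By (9) and (10) with $s\ge4d(2\beta+1)$, so do the terms with $|l|>R_j$. Therefore
$$\mathbf E\|\tilde p-p\|^2\le C\omega^{-2\beta}+\sum_{j\le J}\ \sum_{k\in\Gamma_j\setminus S_j}e_1(k). \tag{13}$$

For $S_j=\Gamma_j\cap\mathcal T_j(\mathcal M)$, the double sum is at most $C\omega^{-2\beta}$, by (9) and (11). Choose the largest $J$ for which the right side of (12) is at most $n$. If there is no such $J$, then $n\alpha^2\le C$, and $\tilde p=0$ suffices because $p\le L\phi_d$. ∎

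We now come to the main result.

**Theorem 3** *There is a sequential $\alpha$-private one-bit protocol, depending on neither $m$ nor $B$, whose estimator satisfies, for every $m=1,\dots,d$,*
$$\sup_{p\in\mathcal P_m}\mathbf E\|\tilde p-p\|^2\le C(n\alpha^2)^{-2\beta/(2\beta+\max(d,2m))} .$$

**Proof.** Suppose first that $m$ is known, and put $D=\max(d,2m)$. We find the sets $S_j$ of the preceding proof by a separate search in each shell.

*The search.* Fix $j\le J$, and write $t=t_j$, $w=w_j$ and $r_i=2^{j-i}$. Start from
$$\Omega_0=\bigcup_{k\in\Gamma_j}(k+[-1,1]^d).$$
By Lemma 1, $\mu(\Omega_0)\le C2^{-2\beta j}$. Given $\Omega_i$, let $A_i$ be the set of $k$ whose window $r_i(k+[-1,1]^d)$ meets $\Omega_i$. For $i=0,\dots,j-1$, apply Theorem 1 to fresh observations, with $r=r_i$, $A=A_i$, the sets $\mathcal T_j(V)$, $V\in\mathcal V_i$, and
$$\eta_i=\frac{\omega^{-2\beta}}{t^2(i+1)^2},\qquad\gamma_i=\frac{2^{-2\beta t}}{t^2(i+1)^2}.$$
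Let $V_i$ be the selected subspace, and put
$$\Omega_{i+1}=\{\xi\in\Omega_i:\mathrm{dist}(\xi,V_i)\le(w+\sqrt d)\,r_i\}.$$
At the end, set $S_j=\Gamma_j\cap A_j$.

*Its cost.* Every $k\in A_i$ satisfies $|k|_\infty\le2^i+1$. For $i\ge1$ it also satisfies $\mathrm{dist}(k,V_{i-1})\le2w+3\sqrt d$. Hence, whatever the messages,
$$|A_i|\le Ct^d2^{im},\qquad 0\le i\le j .$$
In particular, $S_j$ has the required size. Since $\log(2|\mathcal V_i|/\gamma_i)\le Ct(i+1)$, step $i$ uses at most
$$C\alpha^{-2}\omega^{2\beta}\,t^{2d+3}(i+1)^3\,2^{(j-i)d+3mi/2}$$
observations. The key inequality is
$$(j-i)d+3mi/2\le jD-mi/2 .$$
It makes the sum over $i$ at most $C\alpha^{-2}\omega^{2\beta}t^{2d+3}2^{jD}$. Summing over $j$ and adding (12), we use at most
$$C\alpha^{-2}\omega^{2\beta+D} \tag{14}$$
observations in all.

*Its accuracy.* Let $\Delta_i(V)=\sum_{k\in A_i\setminus\mathcal T_j(V)}e_{r_i}(k)$. If $\xi\in\Omega_i\setminus\Omega_{i+1}$, then every $k$ with $\chi(\xi/r_i-k)\ne0$ lies in $A_i\setminus\mathcal T_j(V_i)$. By (5),
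$$\mu(\Omega_i\setminus\Omega_{i+1})\le\Delta_i(V_i).$$

Let $V^*\in\mathcal V_i$ be closest to $\mathcal M$. For $k\in A_i$, the distances from $k$ to $V^*$ and to $\mathcal M$ differ by at most $2\sqrt d$. So any $\xi$ in the window of some $k\in A_i\setminus\mathcal T_j(V^*)$ satisfies
$$|\xi|\ge\mathrm{dist}(\xi,\mathcal M)\ge(w-3\sqrt d)\,r_i\ge wr_i/2\ge3r_i .$$
This window meets $\Omega_0$, so we also have $|\xi|\ge2^{j-1}-3r_i$. Adding the two bounds gives $|\xi|\ge2^{j-2}$. Lemma 1 now yields
$$\Delta_i(V^*)\le C2^{-2\beta j}e^{-w^2r_i^2/8}.$$

Apply Theorem 1 conditionally on the earlier steps. When the selection fails, bound the loss by $\mu(\Omega_0)$. Since $\gamma_i\,\mu(\Omega_0)\le C\eta_i$,
$$\mathbf E\,\mu(\Omega_i\setminus\Omega_{i+1})\le C2^{-2\beta j}e^{-w^2r_i^2/8}+C\eta_i .$$
For $k\in\Gamma_j\setminus S_j$, the window $k+[-1,1]^d$ lies in $\Omega_0\setminus\Omega_j$. Summing over $i$ and using (11), we get
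$$\mathbf E\sum_{k\in\Gamma_j\setminus S_j}e_1(k)\le\mathbf E\,\mu(\Omega_0\setminus\Omega_j)\le C\omega^{-2\beta}t_j^{-2}.$$
By (13), applied conditionally on the search, the risk is at most $C\omega^{-2\beta}$. Choosing the largest $J$ for which (14) is at most $n$ gives the stated rate for known $m$. As before, we use zero if there is no such $J$.

*Unknown $m$.* We may assume that $n\alpha^2$ exceeds a large constant. Split the sample into $d+1$ nearly equal parts. Use part $m'$ to build the estimator $\tilde p_{m'}$ designed for dimension $m'$, $1\le m'\le d$. All these estimators have Fourier transforms supported in $[-\omega_0,\omega_0]^d$, where $\omega_0=(n\alpha^2)^{1/(2\beta+d)}$.

Let $f_1,\dots,f_s$, $s\le d$, be an orthonormal basis of their real span. Fourier inversion and the Cauchy–Schwarz inequality give $\|f_i\|_\infty\le C\omega_0^{d/2}$. By (3), the last part of the sample provides unbiased estimates $Y_i$ of $\int f_ip$ with variance at most $C\omega_0^d/(n\alpha^2)=C\omega_0^{-2\beta}$.

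Put $\tilde p=\sum_iY_if_i$, a private version of the linear aggregate of Rigollet and Tsybakov (2007). By Pythagoras' theorem,
$$\mathbf E\|\tilde p-p\|^2\le\mathbf E\|\tilde p_m-p\|^2+C\omega_0^{-2\beta}.$$
This proves the theorem. ∎

Without interaction we can still measure all frequencies and select afterwards.

**Proposition 2** *For each $m$ there is a non-interactive $\alpha$-private one-bit protocol whose estimator satisfies*
$$\sup_{p\in\mathcal P_m}\mathbf E\|\tilde p-p\|^2\le C(n\alpha^2)^{-2\beta/(2\beta+d+m)} .$$

**Proof.** For each $j\le J$, estimate all $\theta_{k,l}$ with $k\in\Gamma_j$ and $|l|\le R_j$, using the variance $\sigma_j^2$ from the proof of Proposition 1. This takes at most $C\alpha^{-2}\omega^{2\beta+d+m}$ observations in all.

Fix $j$, and write the vector of estimates as $y=\theta+\zeta$. Each $V\in\mathcal V_j$ determines a set of at most $N_j$ coordinates, namely those with $k\in\mathcal T_j(V)$. Among these sets, keep the one $I$ that maximizes $|y_I|$. Let $I^*$ be the set determined by the element of $\mathcal V_j$ closest to $\mathcal M$. Let $z$ be the largest norm of the restriction of $\zeta$ to one of the sets.

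Since $|y_{I^*\setminus I}|\le|y_{I\setminus I^*}|$, we have $|\theta_{I^*\setminus I}|\le|\theta-\theta_{I^*}|+2z$. Hence
$$|y_I-\theta|\le2|\theta-\theta_{I^*}|+3z .$$
Coordinates outside $I^*$ have $\mathrm{dist}(k,\mathcal M)\ge w_j/2$. So (9) and (11) give $|\theta-\theta_{I^*}|^2\le C\omega^{-2\beta}2^{-t_j}$. By independence, the exponential bound in (3) and Jensen's inequality,
$$\mathbf Ez^2\le C\sigma_j^2(N_j+\log|\mathcal V_j|)\le C\omega^{-2\beta}t_j^{-2}.$$
Sum over $j$ and finish as in Proposition 1. ∎

We turn to queries. Recall the function $\Psi_m$ in (2).

**Theorem 4** *Let $n\ge3$ and $T\ge2$. There is an algorithm, depending on neither $m$ nor $B$, that asks at most $T$ queries in two batches and satisfies, for every $m=1,\dots,d$,*
$$\sup_{p\in\mathcal P_m}\mathbf E\|\tilde p-p\|^2\le C\,\Psi_m\big(n,\;T/(\log n)^{d+2}\big).$$
*If $B$ is known, one batch gives the same bound over $\mathcal P(B)$ without the last term of $\Psi_m$.*

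**Proof.** Put $R=2\sqrt{\log n}$, $\Pi=[-R,R]^d$ and $h=\pi/R$. The periodization of $p$ is
$$p^\circ(x)=\sum_{l\in\mathbf Z^d}p(x+2Rl)=(2R)^{-d}\sum_{\xi\in h\mathbf Z^d}a_\xi e^{-i\xi\cdot x}.$$
Since $p\le L\phi_d$, we have $\|p^\circ I_\Pi-p\|\le C/n$.

A cube $k+[-1,1]^d$ contains at most $CR^d$ points of $h\mathbf Z^d$. By (9) and (10), for $\omega\ge1$,
$$R^{-d}\sum_\xi|a_\xi|^2\le C,\qquad R^{-d}\sum_{|\xi|_\infty>\omega}|a_\xi|^2\le C\omega^{-2\beta}, \tag{15}$$
$$R^{-d}\sum_\xi\min(|a_\xi|^2,1/n)\le C\sum_k\min(\bar e_d(k),1/n)\le Cn^{-2\beta/(2\beta+m)} . \tag{16}$$
For the last inequality, take $2^J\asymp n^{1/(2\beta+m)}$. The set $\bigcup_{j\le J}\Gamma_j\cap\mathcal T_j(\mathcal M)$ has at most $C2^{Jm}$ points. By (9) and (11), the remaining $\bar e_d(k)$ sum to at most $C2^{-2\beta J}$.

*First batch.* Let $T_*=cT/(\log n)^{d+2}$. For each $m'=1,\dots,d$, define $\omega=\omega_{m'}$ by $\omega^{-2\beta}=\Psi_{m'}(n,T_*)$. Then
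$$\omega\le n,\qquad\omega^{m'}\le T_*,\qquad\omega^{2\beta+d}\le nT_* .$$
Skip this value of $m'$ if $\omega<1$. Otherwise apply Theorem 2 with $\eta=R^d\omega^{-2\beta}$ and the sets
$$S_V=\{\xi\in\Lambda:\mathrm{dist}(\xi,V)\le R+\sqrt d\},$$
where $V$ runs over the net $\mathcal V_i$ of $m'$-dimensional subspaces with $i=\lceil\log_2\omega\rceil$. Here
$$K\le C(\log n)^d\omega^{m'},\qquad|\Lambda|\le CR^d\omega^d,\qquad\lambda\le C\log n .$$
Thus at most $C(\log n)^{d+2}T_*$ queries are used.

Suppose that $m'=m$ and that $V$ is closest to $\mathcal M$. Every $\xi\in\Lambda\setminus S_V$ then has $\mathrm{dist}(\xi,\mathcal M)\ge R$. By (8), $|a_\xi|\le e^{-R^2/2}=n^{-2}$, so (6) holds.

*Second batch.* Let $S$ be the union of the returned sets. For $\xi\in S$, query $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, which gives $a_\xi$ with error at most $\sqrt{2/n}$. For small enough $c$, the two batches contain at most $T$ queries.

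Let $\hat a_\xi$ be this estimate if its modulus exceeds $2\sqrt{2/n}$. Put $\hat a_\xi=0$ otherwise, and also for $\xi\notin S$. Then
$$|\hat a_\xi-a_\xi|^2\le18\min(|a_\xi|^2,1/n),\qquad\xi\in S .$$
The estimator $\tilde p(x)=I_\Pi(x)(2R)^{-d}\,\mathrm{Re}\sum_\xi\hat a_\xi e^{-i\xi\cdot x}$ satisfies
$$\|\tilde p-p\|^2\le2(2R)^{-d}\sum_\xi|\hat a_\xi-a_\xi|^2+C/n .$$
By (15), this is always at most $C$, which settles the case $\omega_m<1$. Otherwise (7) holds for $m'=m$ with probability at least $1-1/n$. On that event, (7), (15) and (16) bound the loss by $C\omega_m^{-2\beta}$. The complementary event adds at most $C/n$ to the risk.

If $B$ is known, omit the first batch, define $\omega$ from the first two terms of $\Psi_m$, and take $S=S_{\mathcal M}$. ∎

## 4 Lower bounds

Write $\phi=\phi_d$. Let $\omega\ge1$ be an integer and put $\delta=c_0\omega^{-\beta}$. We use two families of densities. The first is
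$$p_\xi(x)=\phi(x)\big(1+\delta\sin(\xi\cdot x)\big),\qquad\xi\in\{1,\dots,\omega\}^d .$$

For the second, fix a nonzero $C^\infty$ function $\kappa_0$ with compact support in $(0,1)^m$, and let $\kappa=\partial_1^d\kappa_0$. For $j\in\{0,\dots,\omega-1\}^m$ and signs $\tau=(\tau_j)$, put
$$h_j(z)=\kappa(\omega z-j)-\kappa(-\omega z-j),\qquad h_{B,j}(x)=\delta\phi(x)h_j(B^Tx),\qquad p_{B,\tau}=\phi+\sum_j\tau_jh_{B,j}.$$

All the perturbations are odd, and the $h_j$ have disjoint supports. Hence, for small $c_0$, both families consist of densities bounded below by $\phi/2$. Moreover, $p_\xi\in\mathcal P_1\subset\mathcal P_m$, and $\phi$ and $p_{B,\tau}$ belong to $\mathcal P(B)$. Direct calculation gives
$$\|p_\xi-\phi\|^2\ge c\delta^2,\qquad\|h_{B,j}\|^2\ge c\delta^2\omega^{-m}. \tag{17}$$

**Lemma 2** *Let $F$ be real with $\int F^2\phi\le1$, and let $\mathbf E_B$ denote the average over a Haar distributed $B$. Then*
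$$\sum_\xi\Big(\int F(p_\xi-\phi)\Big)^2\le C\delta^2, \tag{18}$$
$$\sum_j\Big(\int Fh_{B,j}\Big)^2\le C\delta^2\omega^{-m}\quad\text{for every }B, \tag{19}$$
$$\mathbf E_B\sum_j\Big(\int Fh_{B,j}\Big)^2\le C\delta^2\omega^{-d}. \tag{20}$$

**Proof.** In $L_2(\phi)$, the Gram matrix of the functions $\sin(\xi\cdot x)$ has entries $(e^{-|\xi-\xi'|^2/2}-e^{-|\xi+\xi'|^2/2})/2$. Its absolute row sums are bounded, which gives (18). Inequality (19) is the Cauchy–Schwarz inequality on the disjoint supports.

For (20), let $H=F\phi$, and let $H_B$ be its marginal in the variable $z=B^Tx$. Then $\int Fh_{B,j}=\delta\int H_Bh_j$ and $\mathcal FH_B(u)=\mathcal FH(Bu)$. Write $H_B=H'+H''$, where the two parts have spectra in $|u|\le\omega$ and $|u|>\omega$. Integrate by parts $d$ times in the terms with $H'$. The disjointness of the supports gives
$$\sum_j\Big(\int H_Bh_j\Big)^2\le C\omega^{-m}\big(\omega^{-2d}\|\partial_1^dH'\|^2+\|H''\|^2\big)\le C\omega^{-d}\int_{\mathbf R^m}|u|^{d-m}|\mathcal FH(Bu)|^2du .$$
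For Haar distributed $B$, the point $Bu$ is uniform on the sphere of radius $|u|$. In polar coordinates, the average of the last integral is therefore a constant times $\|H\|^2$, and $\|H\|^2\le C$. ∎

**Theorem 5** *Let $n\alpha^2\ge1$. Consider any sequential protocol that is $\alpha$-private, or is one-bit, in which case we put $\alpha=1$. Every estimator based on it has maximal MISE at least $c(n\alpha^2)^{-2\beta/(2\beta+D)}$, where*

*(i) $D=2m$ for the class $\mathcal P(B)$, with any $B$;*

*(ii) $D=\max(d,2m)$ for the class $\mathcal P_m$;*

*(iii) $D=d+m$ for the class $\mathcal P_m$, if the protocol is non-interactive.*

**Proof.** For a kernel $Q$, let $Qp$ be the law of the message when the observation has density $p$. Put
$$\bar Q=Q\phi,\qquad F_z(x)=\frac{dQ(\cdot\mid x)}{d\bar Q}(z)-1 .$$
If $Q$ is private, then $|F_z|\le e^\alpha-1\le2\alpha$. If $Q$ is one-bit, then $\sum_z\bar Q(z)^{-1}\int Q(z\mid x)^2\phi(x)\,dx\le2$. In both cases
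$$\iint F_z^2\,\phi\,dx\,\bar Q(dz)\le4\alpha^2. \tag{21}$$
For densities $p$ and $p'\ge\phi/2$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Qp,Qp')\le2\int\Big(\int F_z\,(p-p')\Big)^2\bar Q(dz). \tag{22}$$
Let $P_p$ be the law of the seed and all the messages. The chain rule gives
$$\mathrm{KL}(P_p,P_{p'})=\sum_{i=1}^n\mathbf E_p\,\mathrm{KL}(Q_ip,Q_ip'). \tag{23}$$
The expectation is taken under $p$, so we can sum over alternatives $p'$ inside it.

Let $\tau^j$ be $\tau$ with its $j$th sign reversed. By (19) and (21)–(23),
$$\omega^{-m}\sum_j\mathrm{KL}(P_{p_{B,\tau}},P_{p_{B,\tau^j}})\le Cn\alpha^2\delta^2\omega^{-2m}. \tag{24}$$
Take $\omega=\lceil C(n\alpha^2)^{1/(2\beta+2m)}\rceil$, so that the right side is at most $1/2$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances have average at most $1/2$. The $h_{B,j}$ are orthogonal, so Assouad's argument (Tsybakov (2009), Chapter 2) and (17) bound the maximal risk below by $c\delta^2$. This proves (i).

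By (18) and (21)–(23), some $\xi$ satisfies
$$\mathrm{KL}(P_\phi,P_{p_\xi})\le Cn\alpha^2\delta^2\omega^{-d}.$$
For $\omega=\lceil C(n\alpha^2)^{1/(2\beta+d)}\rceil$, this is at most $1/2$. The two-point bound and (17) give a risk of at least $c\delta^2$ at $\phi$ or at $p_\xi$. Together with (i), this proves (ii).

If the protocol is non-interactive, the law of the kernel $Q_i$ in (23) depends on neither $B$ nor $\tau$. The bound (22) does not depend on $\tau$ either, because $p_{B,\tau}-p_{B,\tau^j}=\pm2h_{B,j}$. We may therefore average over $B$ and use (20). For some $B$ and all $\tau$, inequality (24) then holds with $\omega^{-d-m}$ in place of $\omega^{-2m}$. The argument for (i) now proves (iii). ∎

**Theorem 6** *Let $n,T\ge2$. Every algorithm that asks at most $T$ queries has maximal MISE over $\mathcal P_m$ at least*
$$c\Big((n\log T)^{-2\beta/(2\beta+m)}+(T\log n)^{-2\beta/m}+(nT)^{-2\beta/(2\beta+d)}\Big).$$
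*The bound without the last term holds over $\mathcal P(B)$, for any $B$.*

**Proof.** It suffices to obtain each term separately. Suppose that a random density $p$ satisfies $\|p-\phi\|^2\ge c\delta^2$ and, for every fixed query $q$,
$$\mathbf P\Big(\Big|\int q(p-\phi)\Big|>n^{-1/2}\Big)\le\frac1{2T}. \tag{25}$$
Answer $\int q\phi$ whenever this is admissible, and $\int qp$ otherwise. For each seed, the run under $p$ coincides with the run under $\phi$ with probability at least $1/2$. So the risk at $\phi$ plus the average risk at $p$ is at least $c\delta^2/4$.

For $p=p_\xi$ with uniform $\xi$, Markov's inequality and (18) give (25) when $\omega^{2\beta+d}\ge CnT$. This yields the third term. For $p=p_{B,\tau}$ with uniform $\tau$, Hoeffding's inequality and (19) give (25) when $\omega^{2\beta+m}\ge Cn\log T$. This yields the first term.

For the second term, round every answer to the nearest multiple of $n^{-1/2}$. For each seed the algorithm then has at most $n^{3T}$ possible outputs. If $\omega^m\ge8$, the Varshamov–Gilbert bound and (17) provide $2^{\omega^m/8}$ densities $p_{B,\tau}$ at mutual distance at least $c\delta$. If $\omega^m\ge CT\log n$, at least half of them are at distance at least $c\delta/2$ from every possible output. Averaging over these densities and over the seed finishes the proof. ∎

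**Remark 2.** If $d\le2m$, the last term of (2) is at most the larger of the other two. Indeed, $\omega=\min(n^{1/(2\beta+m)},T^{1/m})$ satisfies $\omega^{2\beta+d}\le nT$. If $d>2m$ and $T=n^\kappa$ with $m/(2\beta+m)<\kappa<(d-m)/(2\beta+m)$, an algorithm that knows $B$ attains $n^{-2\beta/(2\beta+m)}$. Every algorithm that does not know $B$ then loses a power of $n$.

**Remark 3.** The cost of adaptation comes from weak, rapidly oscillating functions $g$, and we do not claim that it is paid at every fixed density. The constants depend on $d$, and the procedures use $\beta$. Theorem 5 concerns protocols in which each observation produces one message. Theorem 6 counts expectations and is not a lower bound on the running time of unrestricted algorithms.
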